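# Optimal Error and the Cost of Prototype Translation in Complex and Real Uniform Filter Banks with Flat Composite Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dembo and Malah proved that every complex uniform filter bank design problem has an optimal solution made of frequency translates of one prototype. Their theorem does not give the optimal error, and it does not cover real banks. We settle both questions, up to constant factors, for ideal bands with a flat composite response. The filters have length $2L+1$, and the criterion is any weighted $L_p$ norm whose weights lie between positive constants off the transition bands. The number $N$ of translates and the transition half-width $\alpha$ are fixed as $L$ grows.**

For complex banks the optimal error has exact order $L^{-1/2}e^{-\rho L}$, where $\rho=2d\operatorname{artanh}\sin(\alpha/2d)$ and $d=1-1/N$. One explicit prototype attains this order for all the criteria at once.

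For real banks we find the exact order of the optimal error both with and without the prototype structure. The structure costs a bounded factor for the two-channel half-band bank, and an exponentially growing factor in every other case. Measured in filter length the cost is small: for $N\ge5$, the asymptotic relative increase in length needed to match the optimal real bank is $\alpha^2(1/8+O(1/N))$.

## I. Introduction

A uniform filter bank is cheap to implement when its filters are frequency translates of a single low-pass filter. Such a bank is called a prototype translated filter bank (PTFB). The main theorem of Dembo and Malah [1, Theorem 1] says that this structure loses nothing in a complex uniform design problem. Their proof averages an optimal bank over the translations.

That argument leaves two questions open. First, it does not say how small the optimal error is. For a flat composite response the prototype is an $N$th band (Nyquist) filter, and such filters are designed numerically [2], [3]. Second, it does not apply to real banks, whose bands are not translates of one another. It is stated in [1] that real banks formed from a prototype are in general suboptimal, but the loss is not estimated.

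More is known about a single low-pass filter with no composite constraint. Its min–max error is the error of approximating a step function on two intervals. Fuchs [4] found the order of this error, and Eremenko and Yuditskii [5], [6] found its exact asymptotics. Shen and Strang [7] studied the problem in the setting of filter design. These results include the min–max half-band filter, $N=2$, where symmetry makes the Nyquist constraint automatic. Recently, Chen and Zhang [8] used [6] to show that optimal band-limited sampling kernels, again without a Nyquist constraint, have exponentially smaller tail energy than a classical windowed kernel. We know of no earlier determination of the decay rate of optimal $N$th band filters for any $N\ge3$.

In this paper both questions are answered for the standard specification, namely ideal bands, a flat composite response and odd length. This class is narrower than the one in [1, Theorem 1]. Within it, we make that theorem quantitative and determine how far it extends to real banks.

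Section II defines the design problems and states the main results. Section III constructs the prototype by moving the frequencies of a rescaled half-band filter. Section IV treats real banks. Section V shows that the approximate optimal window of [1], which was expected there to be within a factor of two of the optimum, loses an exponentially growing factor. Section VI concludes the paper, and the Appendix contains the proofs.

## II. The Optimality of Prototype Translated Filter Banks for Complex and Real Problems

### A. The Design Problems

A) Frequencies $\omega=2\pi f$ are taken modulo $2\pi$, and $j=\sqrt{-1}$. Every filter belongs to the space $\mathcal T_L$ of responses
$$H(\omega)=\sum_{n=-L}^{L}h_ne^{-jn\omega}.$$

B) Fix $N\ge2$ and $0<\alpha<\pi/N$. For $k=0,\dots,N-1$, let $I_k$ be the closed arc with center $\omega_k=\Delta+2\pi k/N$ and half-width $\pi/N$.

In the *complex problem*, $\Delta$ is arbitrary and the bands are the arcs $I_k$.

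In the *real problem*, the coefficients are real and the bands are the distinct sets $I_k\cup(-I_k)$. As in [1], structure (A) has $\Delta=0$ and structure (B) has $\Delta=\pi/N$. For structure (B) we assume $N\ge3$, so that there are at least two bands.

In either problem the bands are denoted by $B_1,\dots,B_K$. In the real problem we order them so that
$$B_i=\{\theta_{i-1}\le|\omega|\le\theta_i\},\qquad 0=\theta_0<\theta_1<\dots<\theta_K=\pi .$$

C) Let $\Omega_i$ be the set of frequencies at distance at least $\alpha$ from the boundary of $B_i$. The weight $W_i$ vanishes off $\Omega_i$ and lies between two positive constants on $\Omega_i$. For $1\le p\le\infty$ and any norm $\|\cdot\|_T$ on $\mathbb R^K$, the error of a bank is
$$\epsilon=\|(\delta_1,\dots,\delta_K)\|_T,\qquad \delta_i=\|W_i(\mathbf 1_{B_i}-H_i)\|_{L_p}. \tag{1}$$
The choices $p=2$ and $p=\infty$ give the weighted mean square and min–max criteria.

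D) The composite response is flat: $\sum_iH_i=1$.

*Definition:* A bank is a PTFB if
$$H_i(\omega)=\sum_{k:\,I_k\subset B_i}H_o(\omega-\omega_k) \tag{2}$$
for some $H_o\in\mathcal T_L$. In the real problem, $H_o$ is required to have real coefficients, and (2) is then the structure [1, eq. (26)].

We write $\epsilon_C(L)$ and $\epsilon_R(L)$ for the least errors in the complex and real problems, and $\epsilon_P(L)$ for the least error of a PTFB in the real problem.

The letters $c,C$ denote positive constants that may depend on $N$, $\alpha$ and the criterion, but not on $L$. The notation $x\asymp y$ means $cy\le x\le Cy$. All estimates are for sufficiently large $L$.

### B. The Main Results

For an integer $q\ge2$, put $d=1-1/q$ and
$$g(x)=\operatorname{artanh}(\sin x)=\int_0^x\frac{dt}{\cos t},\qquad \rho_q=2d\,g\!\left(\frac{\alpha}{2d}\right). \tag{3}$$
Since $g(x)/x$ increases strictly on $(0,\pi/2)$,
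$$g(\alpha)=\rho_2>\rho_3>\dots>\rho_\infty\triangleq2g(\alpha/2)>\alpha. \tag{4}$$

**Theorem 1:** In the complex problem A)–D),
$$\epsilon_C(L)\asymp L^{-1/2}e^{-\rho_NL}. \tag{5}$$
This order is attained by the PTFB whose prototype is the filter $U_N$ of (13). That prototype has real coefficients and zero phase, and it does not depend on $p$, the weights or $\|\cdot\|_T$.

For $\alpha<\theta<\pi-\alpha$, let $G$ be the Green function, with pole at infinity, of the complement of
$$E=[-1,u]\cup[v,1],\qquad u=\cos(\theta+\alpha),\quad v=\cos(\theta-\alpha).$$
Let $\gamma(\theta)$ be its maximum on $[u,v]$. Explicitly [6],
$$G(x)=\int_u^x\frac{(x_*-t)\,dt}{\sqrt{(1-t^2)(t-u)(v-t)}}\quad(u\le x\le v),\qquad \gamma(\theta)=G(x_*), \tag{6}$$
where $x_*\in(u,v)$ is determined by $G(v)=0$.

**Theorem 2:** In the real problem A)–D), let $\gamma_*=\min_{1\le i<K}\gamma(\theta_i)$. Let $q=N/2$ for structure (B) with $N$ even, and let $q=N$ otherwise.

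a) The optimal errors satisfy
$$\epsilon_R(L)\asymp L^{-1/2}e^{-\gamma_*L},\qquad \epsilon_P(L)\asymp L^{-1/2}e^{-\rho_qL}. \tag{7}$$

b) If $q=2$, then $\gamma_*=\rho_q$. If $q\ge3$, then $\gamma_*\ge g(\alpha)>\rho_q$. Thus $\epsilon_P/\epsilon_R$ is bounded if $q=2$, and it grows exponentially otherwise.

c) For $N\ge5$, with absolute implied constants,
$$\gamma_*-\rho_q=\alpha^3\left(\tfrac18+O(1/N)\right),\qquad \frac{\gamma_*}{\rho_q}=1+\alpha^2\left(\tfrac18+O(1/N)\right). \tag{8}$$

**Corollary 1:** Under the assumptions of Theorem 2, the least $L'$ for which $\epsilon_P(L')\le\epsilon_R(L)$ is $(\gamma_*/\rho_q)L+O(1)$.

*Remarks:*

1) The case $q=2$ occurs for structure (A) with $N=2$ and for structure (B) with $N=4$. Both give the two-channel half-band bank.

2) The weights need not be translates of one another, and $\|\cdot\|_T$ need not be symmetric. These conditions are used in [1] to obtain exact optimality, but they do not affect the order of the error.

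3) Suppose that each transition band extends a distance $\alpha_1$ into its band and $\alpha_2$ out of it, with $0<\alpha_1,\alpha_2<\pi/N$. Then the theorems hold with $\alpha=\min(\alpha_1,\alpha_2)$. Indeed, at a point of $\Omega_i$ where the $i$th error is no longer weighted, the other $K-1$ errors are still weighted, and the $K$ errors sum to zero.

4) Suppose that a tolerance $\|\sum_iH_i-1\|_{L_p}\le\eta$ is allowed. Each optimal error then decreases by at most $C\eta$. To see this, subtract $(\sum_iH_i-1)/N$ from each filter once for every arc in its band. This restores flatness and preserves (2). Hence each order in (5) and (7) is unchanged when $\eta$ is of smaller order.

## III. An Order-Optimal Prototype

A *$q$th band filter* is a filter $U\in\mathcal T_L$ with $\sum_{k=0}^{q-1}U(\omega+2\pi k/q)=1$. Equivalently, its central coefficient is $1/q$, and its coefficients at the other multiples of $q$ vanish. For $0<\alpha<\pi/q$, its stopband is
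$$|\omega-\pi|\le\beta,\qquad \beta\triangleq\pi d-\alpha,\quad d=1-1/q.$$

Let $\lambda_1<\lambda_2<\cdots$ be the positive integers not divisible by $q$. Exactly $m=L-\lfloor L/q\rfloor$ of them are at most $L$, and $dL\le m<dL+1$. For an even $q$th band filter,
$$qU(\pi+t)=1+\sum_{l=1}^my_l\cos\lambda_lt. \tag{9}$$
We call an expression of the form on the right a *$\lambda$-sum*. The design problem is to make it small on $[0,\beta]$.

We compare the $\lambda_l$ with the arithmetic progression $\mu_l=(2l-1)/2d$, which has the same density. A *$\mu$-sum* is defined as in (9), with $\mu_l$ in place of $\lambda_l$. It is a half-band filter in the variable $\tau=t/2d$. Put
$$P(z)=\prod_{l=1}^m\left(1-\frac{z^2}{\lambda_l^2}\right),\qquad Q(z)=\prod_{l=1}^m\left(1-\frac{z^2}{\mu_l^2}\right),\qquad R=\frac QP .$$

### A. Construction

Let $b=\cos(\alpha/2d)$ and $r=e^{-2g(\alpha/2d)}$, so that $b^2=4r/(1+r)^2$. Define $\kappa_k$ by the Fourier expansion
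$$(1-b^2\sin^2\varphi)^{-1/2}=\sum_{k\ge0}(-1)^k\kappa_k\cos2k\varphi. \tag{10}$$

a) With $T_k$ denoting the Chebyshev polynomials, form the $\mu$-sum
$$A^0(t)=1-\cos\tau\sum_{k=0}^{m-1}(-1)^k\kappa_kT_k\!\left(1-\frac{2\sin^2\tau}{b^2}\right)\triangleq1+\sum_{l=1}^mx_l\cos\mu_lt. \tag{11}$$

b) Form the polynomial $Y$ and the numbers $y_l$:
$$Y(z)=Q(z)\left[1+\sum_{l=1}^m\frac{x_lz^2}{z^2-\mu_l^2}\right],\qquad y_l=-\frac{Y(\lambda_l)}{\prod_{k\le m,\,k\ne l}(1-\lambda_l^2/\lambda_k^2)}. \tag{12}$$

c) Set
$$U_q(\omega)=\frac1q\left[1+\sum_{l=1}^my_l\cos\lambda_l(\omega-\pi)\right]. \tag{13}$$

### B. Error Analysis

For a bounded function on $[0,\infty)$, write $\hat u(z)=\int_0^\infty u(t)e^{jzt}dt$, where $\operatorname{Im}z>0$. By partial fractions, $R^{\pm1}=R(\infty)^{\pm1}+\hat k_\pm$, where $k_+$ and $k_-$ are finite sine sums. Multiplication of the transform by $R^{\pm1}$ is therefore the causal operator
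$$V_\pm u(t)=R(\infty)^{\pm1}u(t)+\int_0^tk_\pm(t-s)u(s)\,ds. \tag{14}$$
Step b) computes $V_+A^0$.

Moving frequencies by multiplying a transform by a ratio of products is a classical device in nonharmonic Fourier series [9]. What we need is a bound for (14) in the maximum norm that is uniform in $L$. For continuous $u$ on $[0,\beta]$, define
$$\|u\|_*=\|u\|_\infty+L\sup_{J,\pm}\left|\int_Ju(t)e^{\pm jLt}dt\right|, \tag{15}$$
where $J$ ranges over the subintervals of $[0,\beta]$.

**Lemma 1:** For every continuous $u$ on $[0,\beta]$, we have $\max_{[0,\beta]}|V_\pm u|\le C\|u\|_*$, where $C$ depends only on $q$ and $\alpha$.

We apply this bound to $A^0$ and to a dual function. This gives matching upper and lower estimates.

**Lemma 2:** Let $q\ge2$ and $0<\alpha<\pi/q$. Then
$$\max_{|\omega-\pi|\le\beta}|U_q(\omega)|\le CL^{-1/2}e^{-\rho_qL}, \tag{16a}$$
and every $q$th band filter $U\in\mathcal T_L$, with real or complex coefficients, satisfies
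$$\int_{|\omega-\pi|\le\beta}|U(\omega)|\,d\omega\ge cL^{-1/2}e^{-\rho_qL}. \tag{16b}$$

## IV. Real Uniform Filter Banks

A real bank with flat composite response is determined by its partial sums $S_i=H_1+\dots+H_i$, $1\le i<K$. Each $S_i$ is a low-pass filter with edge $\theta_i$. Without the structure (2), these filters can be chosen independently, so the hardest edge determines the order of the error.

**Lemma 3:** Let $\alpha<\theta<\pi-\alpha$ and $\Omega(\theta)=\{\omega:\,||\omega|-\theta|\ge\alpha\}$. Some even $S\in\mathcal T_L$ with real coefficients satisfies
$$\max_{\Omega(\theta)}|S-\mathbf 1_{[-\theta,\theta]}|\le CL^{-1/2}e^{-\gamma(\theta)L}, \tag{17a}$$
and every $S\in\mathcal T_L$ satisfies
$$\int_{\Omega(\theta)}|S-\mathbf 1_{[-\theta,\theta]}|\,d\omega\ge cL^{-1/2}e^{-\gamma(\theta)L}. \tag{17b}$$
The constants depend on $\theta$ and $\alpha$.

The bound (17a), and the corresponding lower bound in the maximum norm, are due to Fuchs [4]. We prove the integral form (17b) in order to cover every $p$. The next lemma compares $\gamma$ with the exponents (3).

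**Lemma 4:** For $\alpha<\theta<\pi-\alpha$ we have $\gamma(\theta)\ge g(\alpha)$, with equality at $\theta=\pi/2$. If $|\theta-\pi/2|+\alpha\le\vartheta\le2\pi/5$, then $\gamma(\theta)=g(\alpha)+O(\vartheta^2\alpha^3)$, with an absolute implied constant.

In particular, $\gamma(\pi/N)>\rho_N$ for $N\ge3$. The Nyquist constraint thus strictly lowers the decay rate of a low-pass filter, except in the half-band case.

*Examples:* When $\pi/2$ is a band edge, $\gamma_*=g(\alpha)$, and the length ratio of Corollary 1 is elementary.

1) For structure (A) with $N=6$ and $\alpha=\pi/8$, we have $\gamma_*\approx0.4032$ and $\rho_6\approx0.3964$. Asymptotically the PTFB must be about 1.7 percent longer than the optimal real bank.

2) For structure (B) with $N=16$ and $\alpha=0.55\pi/32$, the transition width used in [1, Section V-B], the excess is about 0.03 percent.

These figures are limits as $L\to\infty$. They do not include the bounded term in Corollary 1.

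## V. The Approximate Optimal Window

Consider the complex min–max problem with $W_i=1$ on $\Omega_i$. For a real symmetric window $\{w_k\}_{k=-L}^L$ with $w_0=1$, put
$$J_w(\omega)=\frac1{2\pi}\int_\omega^\pi\Big(1+2\sum_{k=1}^Lw_k\cos kt\Big)dt,\qquad\omega\in\mathbb R. \tag{18}$$
The window method produces the $N$th band prototype
$$H_o(\omega)=J_w(\omega-\pi/N)-J_w(\omega+\pi/N). \tag{19}$$
For these weights, the approximate optimal window (AOW) of [1, eq. (22)] is the window that minimizes $\max_{[\alpha,\pi]}|J_w|$.

**Theorem 3:** For every $N\ge2$ and $0<\alpha<\pi/N$, the PTFB designed with the AOW has unit-weight min–max error $e^{-(\rho_\infty+o(1))L}$. Its ratio to $\epsilon_C(L)$ is therefore $e^{(\rho_N-\rho_\infty+o(1))L}$, which tends to infinity.

The difference $\rho_N-\rho_\infty$ is small for narrow transition bands. This is consistent with the good performance reported in [1] at moderate lengths.

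## VI. Conclusions

For ideal uniform bands with flat composite response and odd length, we have determined the optimal errors of complex banks, real banks and real PTFB's up to constant factors. In the complex problem an explicit prototype has the optimal order under every criterion of the form (1).

In the real problem, apart from the half-band case, the optimality theorem of [1] fails even up to a constant factor. What remains true is that a PTFB matches the optimal real bank once its length is multiplied by $\gamma_*/\rho_q$ and increased by a bounded amount. No smaller factor suffices.

We have not determined the constants in (5) and (7), or the decay rates for composite tolerances larger than those covered by Remark 4.

## Appendix

*Proof of Lemma 1:* We first describe $R$ on the line $z=y+j$, $y\in\mathbb R$.

For $x\ge0$ let
$$\psi(x)=\#\{l\ge1:\lambda_l\le x\}-\#\{l\ge1:\mu_l\le x\}.$$
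Define $\psi_m$ in the same way using only $l\le m$, and extend both to odd functions.

The sets $\{\pm\lambda_l\}$ and $\{\pm\mu_l\}$ both have period $q$, with $q-1$ points per period. Hence $\psi$ is bounded and $q$-periodic almost everywhere. Being odd, it has mean zero, so it has a bounded periodic primitive $\Psi$. Both $\psi$ and $\psi_m$ vanish for $|x|<1/2$.

The numbers $\lambda_m,\lambda_{m+1},\mu_m,\mu_{m+1}$ are all $L+O(1)$. Therefore $\psi_m-\psi\mathbf 1_{[-L,L]}$ is uniformly bounded and is supported within a bounded distance of $\pm L$.

The derivative of $\log(1-z^2/x^2)$ with respect to $x$ is $(x-z)^{-1}+(x+z)^{-1}-2/x$. Integrating from $\lambda_l$ to $\mu_l$ and summing over $l\le m$ gives
$$R(z)=c_L\exp\int_{\mathbb R}\frac{\psi_m(x)}{x-z}\,dx,\qquad c_L=\exp\left(-\int_{\mathbb R}\frac{\psi_m(x)}x\,dx\right). \tag{A1}$$
Integration by parts against $\Psi$ shows that $c\le c_L\le C$. It also shows that, for any bounded or unbounded interval $J$,
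$$\left|\int_J\frac{\psi(x)}{x-y-j}\,dx\right|\le\frac C{1+\operatorname{dist}(y,J)}. \tag{A2}$$

Put $D(y)=1+||y|-L|$ and
$$h(y)=\int_{\mathbb R}\frac{\psi(x)}{x-y-j}\,dx=\int_{\mathbb R}\frac{\Psi(x)}{(x-y-j)^2}\,dx.$$
The function $h$ is smooth, $q$-periodic and independent of $L$.

Replacing $\psi_m$ by $\psi\mathbf 1_{[-L,L]}$ in the first integral of (A1) changes it by $O(1/D(y))$. Now apply (A2) to $[-L,L]$ if $|y|>L$, and to the two complementary half-lines if $|y|\le L$. This shows that the integral equals $h(y)\mathbf 1_{[-L,L]}(y)+O(1/D(y))$. Exponentiating, we obtain
$$R(y+j)^{\pm1}=c_L^{\pm1}\left[1+(e^{\pm h(y)}-1)\mathbf 1_{[-L,L]}(y)+e_\pm(y)\right], \tag{A3}$$
where $|e_\pm|\le C/D$. In particular $\|e_\pm\|_{L_2(\mathbb R)}\le C$.

Next, integration by parts shows that for every $w\in C^1[0,\beta]$,
$$\|wu\|_*\le(\|w\|_\infty+\|w'\|_{L_1})\|u\|_*. \tag{A4}$$
Extend $u$ by zero and put $v(t)=e^{-t}u(t)$, so that $\|v\|_*\le C\|u\|_*$. The Fourier transform of $e^{-t}V_\pm u(t)$ is $R(y+j)^{\pm1}\hat v(y)$. We bound the contributions of the three terms in (A3).

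The first term contributes $v$. The third contributes a function bounded by $C\|e_\pm\|_{L_2}\|\hat v\|_{L_2}\le C\|u\|_\infty$.

The function $e^{\pm h}-1$ has an absolutely convergent Fourier series. Hence the second term contributes a fixed, absolutely summable combination of translates of
$$v_L(t)=\frac1\pi\int_0^\beta v(s)\frac{\sin L(t-s)}{t-s}\,ds.$$
The part of this integral with $|t-s|\le1/L$ is at most $\|v\|_\infty$ in modulus. On each of the at most two remaining intervals, $1/(t-s)$ is monotone and has modulus at most $L$. Integration by parts bounds these parts by $CL\sup_{J,\pm}|\int_Jv(s)e^{\pm jLs}ds|$. Thus $|v_L(t)|\le C\|v\|_*$ for all real $t$.

It follows that $e^{-t}|V_\pm u(t)|\le C\|u\|_*$ almost everywhere. By continuity this holds everywhere on $[0,\beta]$. ■

*Proof of Lemma 2:* There are five steps.

*1) The coefficients.* We have $(1-b^2\sin^2\varphi)^{1/2}=|1+re^{2j\varphi}|/(1+r)$. Let $\chi_l=4^{-l}\binom{2l}{l}$. Multiplying the binomial series of $(1+re^{2j\varphi})^{-1/2}$ by its conjugate gives
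$$\kappa_k=2(1+r)r^k\sum_{l\ge0}\chi_l\chi_{l+k}r^{2l},\qquad k\ge1.$$
The $\chi_l$ decrease, and $\chi_l\asymp l^{-1/2}$. Since $m=dL+O(1)$,
$$0<\kappa_{k+1}\le r\kappa_k\quad(k\ge1),\qquad \kappa_m\asymp m^{-1/2}r^m\asymp L^{-1/2}e^{-\rho_qL}. \tag{A5}$$

*2) Oscillation.* As $t$ runs over $[0,\beta]$, $\sin\tau$ runs over $[0,b]$. Define $\varphi(t)\in[0,\pi/2]$ by $\sin\tau=b\sin\varphi$. Then
$$\varphi'(t)=\frac1{2d}\left(\frac{1-\sin^2\tau}{b^2-\sin^2\tau}\right)^{1/2}$$
is increasing on $[0,\beta)$ and is at least $1/(2db)$.

For $n\ge2m$, the phases $n\varphi(t)\pm Lt$ therefore have increasing derivatives that are at least $L(1/b-1)>0$. Van der Corput's lemma [10, ch. V] states that $|\int_Je^{j\phi}dt|\le4/\Lambda$ whenever $\phi'$ is monotone and $\phi'\ge\Lambda>0$ on $J$. Hence
$$\|\cos n\varphi\|_*\le C\qquad\text{for all }n\ge2m. \tag{A6}$$

*3) Exchange of frequencies.* The transforms of $1$ and $\cos\lambda t$ are $j/z$ and $jz/(z^2-\lambda^2)$. By partial fractions, the transforms of the $\lambda$-sums are exactly the functions $jX(z)/(zP(z))$, where $X$ is an even polynomial of degree at most $2m$ with $X(0)=1$. The same holds for $\mu$-sums, with $Q$ in place of $P$.

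Thus $V_+$ maps $\mu$-sums to $\lambda$-sums, and $V_-$ maps $\lambda$-sums to $\mu$-sums. The transform of $V_+A^0$ is $jY/(zP)$. Its residues give the coefficients $y_l$ in (12), so
$$V_+A^0(t)=qU_q(\pi+t).$$

*4) The upper bound.* On $[0,\beta]$ the left side of (10) equals $1/\cos\tau$. Hence
$$A^0(t)=\cos\tau\sum_{k\ge m}(-1)^k\kappa_k\cos2k\varphi(t).$$
By (A4)–(A6), $\|A^0\|_*\le C\kappa_m$. Lemma 1 now gives (16a).

*5) The lower bound.* Let $\Phi(t)=\cos((2m+1)\varphi(t))$. Since $\cos\tau\,dt=2db\cos\varphi\,d\varphi$,
$$\Phi\cos\tau\,dt=db\,[\cos2m\varphi+\cos(2m+2)\varphi]\,d\varphi. \tag{A7}$$

The functions $\cos\mu_lt=\cos(2l-1)\tau$, $1\le l\le m$, span the same space as the functions $\cos\tau\cos2k\varphi$, $0\le k<m$. By (A7), they are orthogonal to $\Phi$ on $[0,\beta]$. Using (10) and (A5), we find that every $\mu$-sum $A'$ satisfies
$$\left|\int_0^\beta\Phi A'\,dt\right|=\left|\int_0^\beta\Phi\,dt\right|=\frac{\pi db}4(\kappa_m-\kappa_{m+1})\ge c\kappa_m. \tag{A8}$$

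Given a $q$th band filter $U$, let $A(t)=\frac q2[U(\pi+t)+U(\pi-t)]$. This is a $\lambda$-sum, so $V_-A$ is a $\mu$-sum.

Put $\tilde\Phi(t)=\Phi(\beta-t)$. Reflection preserves the norm (15), so $\|\tilde\Phi\|_*\le C$ by (A6). By (A8), the commutativity of convolution, and Lemma 1,
$$c\kappa_m\le\left|\int_0^\beta\Phi\,V_-A\,dt\right|=\left|\int_0^\beta A(s)\,(V_-\tilde\Phi)(\beta-s)\,ds\right|\le C\int_0^\beta|A(s)|\,ds.$$
Together with (A5), this proves (16b). ■

*Proof of Theorem 1:* All norms on $\mathbb R^K$ are equivalent. In both the complex and the real problem we therefore have
$$c\max_i\int_{\Omega_i}|\mathbf 1_{B_i}-H_i|\,d\omega\le\epsilon\le C\max_i\max_{\Omega_i}|\mathbf 1_{B_i}-H_i|. \tag{A9}$$

We also use the following observation in both problems.

$(*)$ Let $U$ be a $q$th band filter with $|U|\le\xi$ on its stopband. Take $q$ translates of $U$ with spacing $2\pi/q$, and assign to each the arc of half-width $\pi/q$ about its center. Let $B$ be a union of some of these arcs. Then the sum of the corresponding translates differs from $\mathbf 1_B$ by at most $q\xi$ at all points at distance at least $\alpha$ from the boundary of $B$.

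Indeed, at such a point outside $B$, every term of the sum is at most $\xi$ in modulus. At such a point inside $B$, the same is true of every omitted term, and all $q$ translates sum to one.

The PTFB with prototype $U_N$ has a flat composite response. Its error is at most $CL^{-1/2}e^{-\rho_NL}$, by $(*)$, (16a) and (A9).

For the lower bound we use the averaging of [1]. Given any bank with flat composite response, index its filters by their arcs and put
$$U(\omega)=\frac1N\sum_{k=0}^{N-1}H_k(\omega+\omega_k).$$
Then
$$\sum_{l=0}^{N-1}U(\omega+2\pi l/N)=\frac1N\sum_{l=0}^{N-1}\sum_{k=0}^{N-1}H_k(\omega+\omega_l)=1,$$
so $U$ is an $N$th band filter. By (A9), the integral of $|U|$ over its stopband is at most $C\epsilon$. Now (16b) gives the lower bound in (5). ■

*Proof of Lemma 3:* After an affine change of variable, Fuchs's theorem ([4]; see also [6, Section 1]) reads as follows. Consider the function equal to $0$ on $[-1,u]$ and to $1$ on $[v,1]$. The error of its best uniform approximation by real polynomials of degree at most $L$ lies between two positive constant multiples of $L^{-1/2}e^{-\gamma(\theta)L}$. Substituting $x=\cos\omega$ gives (17a).

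For (17b), replace $S$ by its even part. This does not increase the integral, and the even part has the form $X(\cos\omega)$ with $\deg X\le L$. Since $|dx|\le|d\omega|$, it suffices to bound from below
$$\mathcal E=\int_{-1}^u|X|\,dx+\int_v^1|1-X|\,dx.$$

Let $w$ be the harmonic measure of $[v,1]$ in $\overline{\mathbb C}\setminus E$, and denote harmonic conjugates by a tilde. Around a loop enclosing all of $E$, the periods of $\tilde G$ and $\tilde w$ are $2\pi$ and $0$. Around $[v,1]$ alone, the period of $\tilde w$ is nonzero, as one sees by mapping the domain onto an annulus. We can therefore choose a real $s=s_L$, bounded in $L$, for which
$$F=\exp\{-(L+2)(G+j\tilde G)+s(w+j\tilde w)\}$$
is single valued off $E$. This function satisfies $|F|\le C$, $F(x)=O(|x|^{-L-2})$ at infinity, and $|F(x_*)|\asymp e^{-\gamma(\theta)L}$.

Let $\Gamma_-$ and $\Gamma_+$ be positively oriented contours around $[-1,u]$ and $[v,1]$. Since $XF=O(|x|^{-2})$ at infinity,
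$$\oint_{\Gamma_+}F\,dx=\oint_{\Gamma_+}(1-X)F\,dx-\oint_{\Gamma_-}XF\,dx.$$
Shrink the contours on the right onto the intervals, and deform the contour on the left into the vertical line through $x_*$. This gives
$$\left|\int_{\mathbb R}F(x_*+jy)\,dy\right|\le C\mathcal E. \tag{A10}$$

Write $G(x)=\int\log|x-t|\,d\nu(t)+\text{const}$, where $\nu$ is the equilibrium measure of $E$. Then $G$ is strictly concave on $(u,v)$, and we put $a=-G''(x_*)>0$. Since $G'(x_*)=0$, for small $y$ we have
$$\frac{F(x_*+jy)}{F(x_*)}=\exp\left\{-(L+2)\left(\tfrac12ay^2+O(|y|^3)\right)+O(|y|)\right\}.$$

Since $|x_*-t|\le2$ on $E$, we also have $G(x_*+jy)-G(x_*)\ge\frac12\log(1+y^2/4)$ for all real $y$. After the substitution $y=t/\sqrt L$, the ratio above is therefore bounded by $C/(1+t^2/8)$ for $L\ge2$. Dominated convergence yields
$$\frac{\sqrt L}{F(x_*)}\int_{\mathbb R}F(x_*+jy)\,dy\longrightarrow\sqrt{2\pi/a}.$$
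With (A10), this proves (17b). ■

*Proof of Lemma 4:* Put $x_1=\cos\theta/\cos\alpha$ and $a=\sin\alpha/\sin\theta$, so that $|x_1|<1$ and $0<a<1$. Direct calculation gives
$$1-a^2x_1^2=\frac{1-x_1^2}{\sin^2\theta},\qquad (x_1-u)(v-x_1)=(1-x_1^2)\sin^2\alpha. \tag{A11}$$
In particular $x_1\in(u,v)$.

The map $x\mapsto(x-x_1)/(1-x_1x)$ sends $E$ onto $E'=[-1,-a]\cup[a,1]$. It sends $x_1$ to $0$ and $\infty$ to $-1/x_1$. Write $G_Z(\cdot,\cdot)$ for the Green function of the complement of a set $Z$. Conformal invariance, the symmetry of $E'$, and the map $x\mapsto x^2$ give
$$2G(x_1)=G_{E'}(0,1/x_1)+G_{E'}(0,-1/x_1)=G_{[a^2,1]}(0,x_1^{-2}),$$
with the pole at infinity if $x_1=0$.

The function $\zeta(y)=((y-a^2)/(y-1))^{1/2}$ maps the complement of $[a^2,1]$ conformally onto the right half-plane. We have $\zeta(0)=a$ and, by (A11), $\zeta(x_1^{-2})=1/\sin\theta$. Hence
$$2G(x_1)=\log\frac{1/\sin\theta+a}{1/\sin\theta-a}=\log\frac{1+\sin\alpha}{1-\sin\alpha}=2g(\alpha).$$
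Thus $\gamma(\theta)\ge G(x_1)=g(\alpha)$. For $\theta=\pi/2$ we have $x_*=x_1=0$, so equality holds.

Now assume that $|\theta-\pi/2|+\alpha\le\vartheta\le2\pi/5$. The interval $[u,v]$ lies in $[-\sin\vartheta,\sin\vartheta]$. Its midpoint is $x_0=\cos\theta\cos\alpha$, and its half-length is at most $\alpha$. On this interval the function $f(x)=(1-x^2)^{-1/2}$ satisfies $f\ge1$ and $f'=O(\vartheta)$.

Let $\nu_0$ be the arcsine distribution on $[u,v]$, whose mean is $x_0$. The condition $G(v)=0$ gives
$$x_*-x_0=\frac{\int(x-x_0)(f(x)-f(x_0))\,d\nu_0}{\int f\,d\nu_0}=O(\vartheta\alpha^2).$$
Also $x_1-x_0=\cos\theta\sin^2\alpha/\cos\alpha=O(\vartheta\alpha^2)$. By the concavity of $G$, (6) and (A11),
$$\gamma(\theta)-g(\alpha)\le G'(x_1)(x_*-x_1)=\frac{(x_*-x_1)^2}{(1-x_1^2)\sin\alpha}=O(\vartheta^2\alpha^3).$$
All the implied constants are absolute. ■

*Proof of Theorem 2:* a) We first estimate $\epsilon_R$. The edges $\theta_1,\dots,\theta_{K-1}$ are multiples of $\pi/N$ in $(0,\pi)$, so Lemma 3 applies to each of them.

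Choose $S_i$ as in (17a) for $\theta=\theta_i$, and set $S_0=0$ and $S_K=1$. The bank $H_i=S_i-S_{i-1}$ is real and has a flat composite response. By (A9), its error is at most $CL^{-1/2}e^{-\gamma_*L}$.

Conversely, take any real bank with flat composite response and error $\epsilon$. A frequency with $|\omega|\ge\theta_i+\alpha$ lies in the stopband of every term of $S_i=\sum_{l\le i}H_l$. A frequency with $|\omega|\le\theta_i-\alpha$ lies in the stopband of every term of $1-S_i=\sum_{l>i}H_l$. By (A9), the integral in (17b) for $S_i$ is at most $C\epsilon$. Choosing $i$ with $\gamma(\theta_i)=\gamma_*$ proves the first relation in (7).

For $\epsilon_P$, note that the bank (2) has a flat composite response exactly when $H_o$ is an $N$th band filter. There are two cases.

*Case $q=N$.* One of the centers $\omega_k$ is $0$ or $\pi$. The corresponding band is the single arc $I_k$, and its filter is $H_o(\omega-\omega_k)$. The lower bound follows from (A9) and (16b). The upper bound follows by taking $H_o=U_N$ and using $(*)$ and (16a).

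*Case $q=N/2$.* Here $\theta_i=i\pi/q$. Let $a_n$ denote the coefficients of $H_o$. The first filter is
$$H_1(\omega)=H_o(\omega-\pi/N)+H_o(\omega+\pi/N),$$
and its coefficients are $2a_n\cos(\pi n/N)$.

The central coefficient is $1/q$. At the nonzero even multiples of $q$ we have $a_n=0$, and at the odd multiples of $q$ the cosine vanishes. Thus $H_1$ is a $q$th band filter, and its band is $|\omega|\le\pi/q$. The lower bound follows from (A9) and (16b).

For the upper bound, let $u_n$ be the coefficients of $U_q$. Set
$$a_0=\frac1N,\qquad a_n=\frac{u_n}{2\cos(\pi n/N)}\quad(q\nmid n),\qquad a_n=0\quad\text{otherwise}.$$
Then $H_o$ is an $N$th band filter with real coefficients, and $H_1=U_q$. The partial sum $S_i$ consists of $2i$ consecutive translates of $H_o$. Grouping them in adjacent pairs gives
$$S_i(\omega)=\sum_{l=0}^{i-1}U_q\!\left(\omega-\frac{(2l-i+1)\pi}q\right).$$
By $(*)$ and (16a), the error of $S_i$ on $\Omega(\theta_i)$ is at most $CL^{-1/2}e^{-\rho_qL}$. A bound of the same order follows for each $H_i=S_i-S_{i-1}$ on $\Omega_i$. This completes the proof of (7).

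b) If $q=2$, the only interior edge is $\pi/2$, and $\gamma_*=g(\alpha)=\rho_2$. If $q\ge3$, Lemma 4 and (4) give $\gamma_*\ge g(\alpha)>\rho_q$.

c) For $N\ge5$, some interior edge lies within $\pi/N$ of $\pi/2$. Lemma 4, with $\vartheta=2\pi/N$, gives $\gamma_*=g(\alpha)+O(\alpha^3/N^2)$.

We have $g(x)=x+x^3/6+O(x^5)$ on $[0,\pi/5]$, and $\alpha<\pi/N$. Therefore
$$\gamma_*-\rho_q=\alpha^3\left(\frac16-\frac1{24d^2}+O(N^{-2})\right).$$
Since $d=1-O(1/N)$ and $\rho_q=\alpha(1+O(\alpha^2))$, both relations in (8) follow. ■

*Proof of Corollary 1:* Let $L'=(\gamma_*/\rho_q)L+x$ be an integer, with $|x|\le L/2$. By (7), $\epsilon_P(L')/\epsilon_R(L)\asymp e^{-\rho_qx}$, uniformly in $x$. In this range the ratio is below one for $x\ge C$ and above one for $x\le-C$. Since $\epsilon_P$ is nonincreasing, the claim follows. ■

*Proof of Theorem 3:* We use Chebyshev's extremal inequality in the following form. Let $X\in\mathcal T_L$ be real and even, with $|X|\le1$ for $x\le|\omega|\le\pi$, where $0<x<\pi$. Then
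$$|X(\omega)|\le T_{2L}\!\left(\frac{\cos(\omega/2)}{\cos(x/2)}\right)\le e^{2Lg(x/2)},\qquad|\omega|\le x. \tag{A12}$$

Let $\sigma_L(x)=\min_w\max_{[x,\pi]}|J_w|$. We first show that
$$\sigma_L(x)=e^{-(2g(x/2)+o(1))L}. \tag{A13}$$

For the upper bound, use the Dolph–Chebyshev window [11], whose response is $T_{2L}(\cos(\omega/2)/\cos(x/2))$ divided by its mean. Before this normalization, the response has modulus at most one on $[x,\pi]$ and is at least $-1$ everywhere. Integrating it over arbitrarily small neighborhoods of $0$ shows that its mean is $e^{(2g(x/2)+o(1))L}$. The upper bound then follows from (18).

For the lower bound, note that $J_w(2\pi-\omega)=-J_w(\omega)$. For small $h>0$ and a minimizing window, $J_w(\omega-h)-J_w(\omega+h)$ is an even element of $\mathcal T_L$ with mean $h/\pi$. Its modulus is at most $2\sigma_L(x)$ for $x+h\le|\omega|\le\pi$. By (A12),
$$h/\pi\le2\sigma_L(x)e^{2Lg((x+h)/2)}.$$
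Letting $L\to\infty$ and then $h\to0$ proves (A13).

Now let $w$ be the AOW, and let $\delta_L$ be the maximum modulus of the prototype (19) on its stopband. Then $\delta_L\le2\sigma_L(\alpha)$. By $(*)$, the min–max error of the bank is comparable to $\delta_L$.

Suppose that, for some $c>0$, we had $\delta_L\le e^{-cL}\sigma_L(\alpha)$ for infinitely many $L$. Apply the first inequality of (A12) with $x=\pi/N+\alpha$. It gives an $\alpha'\in(0,\alpha)$, independent of $L$, such that for these $L$
$$|H_o(\omega)|\le\sigma_L(\alpha)\qquad\text{whenever }\pi/N+\alpha'\le|\omega|\le\pi.$$

For $\alpha'\le\omega\le\alpha$, (19) gives
$$J_w(\omega)=H_o(\omega+\pi/N)+J_w(\omega+2\pi/N),$$
and $\omega+2\pi/N\in[\alpha,2\pi-\alpha]$. Hence $\sigma_L(\alpha')\le2\sigma_L(\alpha)$ for infinitely many $L$. This contradicts (A13), because $g$ is strictly increasing.

Therefore $\delta_L=e^{-(\rho_\infty+o(1))L}$. The statement about the ratio follows from (4) and Theorem 1. ■

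## References

[1] A. Dembo and D. Malah, "The design of optimal uniform filter banks with specified composite response," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-35, no. 6, June 1987.

[2] F. Mintzer, "On half-band, third-band, and *N*th band FIR filters and their design," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-30, pp. 734–738, Oct. 1982.

[3] J. K. Liang, R. J. P. de Figueiredo, and F. C. Lu, "Design of optimal Nyquist, partial response, *N*th band, and nonuniform tap spacing FIR digital filters using linear programming techniques," *IEEE Trans. Circuits Syst.*, vol. CAS-32, pp. 386–391, Apr. 1985.

[4] W. H. J. Fuchs, "On the degree of Chebyshev approximation on sets with several components," *Izv. Akad. Nauk Armyan. SSR Ser. Mat.*, vol. 13, pp. 396–404, 1978.

[5] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn *x* by polynomials and entire functions," *J. Anal. Math.*, vol. 101, pp. 313–324, 2007.

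[6] A. Eremenko and P. Yuditskii, "Polynomials of the best uniform approximation to sgn(*x*) on two intervals," *J. Anal. Math.*, vol. 114, pp. 285–315, 2011; arXiv:1008.3765.

[7] J. Shen and G. Strang, "The asymptotics of optimal (equiripple) filters," *IEEE Trans. Signal Processing*, vol. 47, pp. 1087–1098, 1999.

[8] L. Chen and H. Zhang, "Optimal sampling windows for bandlimited signals," arXiv:2612.42139.

[9] R. M. Redheffer, "Completeness of sets of complex exponentials," *Adv. Math.*, vol. 24, pp. 1–62, 1977.

[10] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1959.

[11] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, pp. 335–348, 1946.
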